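\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib,enumerate,booktabs}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Sp}{\mathcal{S}^{+}}
\newcommand{\Rp}{\mathcal{R}^{+}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\nb}{ne}

\title{Local Symmetry and the Lattices of\\ Coloured Graphical Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equality constraints in a graphical Gaussian model can be recorded by
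colouring the vertices and edges of its graph. \citet{gehrmann} showed that
the models with edge regular, vertex regular, regular and
permutation-generated colourings each form a complete non-distributive
lattice, and determined the meet and join operations. We give one short proof
for all four classes. Each class consists of the colourings in which equally
coloured vertices or edges are related by a permutation that preserves colours
inside a prescribed window. Such a permutation still preserves colours after
colour classes have been merged or dropped, and the lattice structure follows
from this observation. The proof is self-contained and includes the explicit
formulae for the joins.

\medskip
\noindent\emph{Keywords:} Colour refinement; Covariance selection; Equitable
partition; Model inclusion; Permutation symmetry
\end{abstract}

\section{Introduction}

A graphical Gaussian model describes the conditional independences of a normal
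random vector by an undirected graph, whose missing edges mark the zeros of the
concentration matrix \citep{lauritzen}. When observations are scarce, the
number of parameters can be lowered further by requiring some of them to be
equal. Restrictions of this kind which arise from symmetry go back to
\citet{wilks}, \citet{votaw} and \citet{andersson}. \citet{hl} defined models
with arbitrary equalities among concentrations (RCON) or among partial
correlations (RCOR), and represented them by coloured graphs.

Four kinds of colouring have received particular attention.
\emph{Permutation-generated} colourings express invariance under a group
\citep{hylleberg,hl}. For \emph{edge regular} colourings the RCON and RCOR
models agree \citep{hl}. For \emph{vertex regular} colourings, a mean which is
constant on the vertex colour classes is estimated by averaging \citep{gl}.
\emph{Regular} colourings \citep{siemons} have both of the last two
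properties. The main result of \citet[Theorems 5.3, 5.6, 5.15 and
5.19]{gehrmann} is that each of the four model classes is a complete lattice
under inclusion. The meet is intersection, and the join is found by an
explicit refinement which depends on the class. This makes the classes
accessible to the search procedure of \citet{eh}.

The original proof takes the classes in turn. Two are handled by separate
arguments with chains of equally coloured edges. For the other two the proof
is given in outline, and passes through coloured factor graphs and two lemmas
of McKay on equitable partitions. The later work known to us, such as
\citet{roverato} and \citet{chojecki}, quotes the result from this source.

In this article we observe that the four regularity conditions are a single
symmetry condition, tested in windows of four different shapes
(Lemma~\ref{lem:local}). One argument of a few lines then shows, for all
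classes together, that every model has a smallest supermodel in the class and
that the class is stable under intersection (Proposition~\ref{prop:main}). We
go on to recover Gehrmann's formulae for these supermodels and conclude with
the full result (Theorem~\ref{thm:main}). No result from the literature is
assumed.

Several ingredients have precedents. Equitable partitions are described by
local symmetries in the groupoid formalism for coupled cell networks
\citep{sgp,gs}, and our window for vertex regularity is a version of the input
sets used there. For a fixed network, the lattice of such partitions is
treated by \citet{stewart} and \citet{aldis}. For a fixed set of matrices,
\citet{nss} give a short lattice proof by invariant subspaces. Splitting
classes until nothing changes is the classical method of colour refinement,
see e.g.\ \citet{mckay}, and obtaining a lattice from the fixed points of a
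monotone map is the idea of \citet{tarski}. What we add is the description of
all four classes by windows which \emph{do not depend on the graph}. It lets
the edge set, the edge colouring and the vertex colouring vary at the same
time, as model inclusion requires.

\section{Preliminaries and Notation}

\subsection{Graph Colouring}

Throughout, $V$ is a finite non-empty set and $S(V)$ is its symmetric group. A
\emph{coloured graph} $\cG=(\cV,\cE)$ consists of a partition $\cV$ of $V$ and
a partition $\cE$ of a set $E$ of unordered pairs $\alpha\beta$ of distinct
vertices. The members of $\cV\cup\cE$ are its \emph{colour classes}, and
$\mathcal{C}_V$ is the set of all coloured graphs on $V$. For $u\in\cE$ we put
$\nb_u(\alpha)=\{\beta\mid\alpha\beta\in u\}$.

To place all these graphs on one ground set, take an extra symbol $0$ and let
\[
\Omega=V\cup\{\alpha\beta\mid\alpha,\beta\in V,\ \alpha\neq\beta\}\cup\{0\}.
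\]
The group $S(V)$ acts on $\Omega$, fixing $0$. The non-edges of $\cG$ together
with $0$ form its \emph{null class}, which is not counted as a colour class.
We write $x\equiv_{\cG}y$ if $x$ and $y$ lie in the same colour class or both
lie in the null class. Finally,
\[
\Aut(\cG)=\{\sigma\in S(V)\mid\sigma z\equiv_{\cG}z\text{ for all }z\in\Omega\}.
\]

\subsection{The Lattice of Coloured Graphs}

We write $\cG\preceq\cH$ if each colour class of $\cG$ is a union of colour
classes of $\cH$. As the null class is the complement of the colour classes
and is marked by $0$, this is equivalent to
\begin{equation}\label{eq:order}
x\equiv_{\cH}y\ \Longrightarrow\ x\equiv_{\cG}y\qquad\text{for all }x,y\in\Omega.
\end{equation}
The relations $\equiv_{\cG}$ are exactly the equivalence relations on $\Omega$
which relate vertices only to vertices. Hence $\mathcal{C}_V$ is a lattice: the
relation of the join $\cG\vee\cH$ is the intersection of $\equiv_{\cG}$ and
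$\equiv_{\cH}$, and the relation of the meet $\cG\wedge\cH$ is the equivalence
relation which they generate.

\section{RCON and RCOR Models}

We identify a centred Gaussian distribution with its positive definite
concentration matrix $K=(k_{\alpha\beta})$, and list its parameters as a
function $\theta_K$ on $\Omega$. Put $\theta_K(0)=0$,
$\theta_K(\alpha)=k_{\alpha\alpha}$ and
\[
\theta_K(\alpha\beta)=k_{\alpha\beta}\quad\text{(RCON)},\qquad\qquad
\theta_K(\alpha\beta)=\frac{k_{\alpha\beta}}{\sqrt{k_{\alpha\alpha}k_{\beta\beta}}}
\quad\text{(RCOR)}.
\]
The RCON model $\Sp(\cG)$ and the RCOR model $\Rp(\cG)$ consist of those $K$
for which the respective function $\theta_K$ is constant on each class of
$\equiv_{\cG}$. Below, $\cM$ stands for either one of $\Sp$ and $\Rp$.

\begin{proposition}\label{prop:models}
For $\cG,\cH\in\mathcal{C}_V$ we have $\cM(\cG)\cap\cM(\cH)=\cM(\cG\wedge\cH)$.
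Moreover, $\cM(\cG)\subseteq\cM(\cH)$ if and only if $\cG\preceq\cH$.
\end{proposition}

\begin{proof}
A function is constant on the classes of two equivalence relations precisely
when it is constant on the classes of the relation they generate. This gives
the first claim and the ``if'' part of the second.

For the converse, give distinct values to the classes of $\equiv_{\cG}$: zero
to the null class, values above $1$ to the vertex classes, and values in
$(0,1/|V|)$ to the edge classes. The matrix $K$ with these parameters is
positive definite, since it is strictly diagonally dominant (in the RCOR case,
after scaling to unit diagonal). So $K\in\cM(\cG)$, and $K\in\cM(\cH)$ forces
\eqref{eq:order}.
\end{proof}

\section{Model Classes and Local Symmetry}

\subsection{The Four Classes of Colourings}

\begin{definition}
A coloured graph $\cG=(\cV,\cE)$ is
\begin{itemize}
\item[($B$)] \emph{edge regular} if, for each $u\in\cE$, all edges in $u$ join
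the same two (possibly equal) vertex colour classes;
\item[($P$)] \emph{vertex regular} if, for all $u\in\cE$ and $w\in\cV$, the
number $|\nb_u(\alpha)\cap w|$ depends only on the colour of $\alpha$;
\item[($R$)] \emph{regular} if it is edge regular and vertex regular;
\item[($\Pi$)] \emph{permutation-generated} if its colour classes are the
orbits in $V\cup E$ of a subgroup of $S(V)$ which preserves $E$.
\end{itemize}
For $X\in\{B,P,R,\Pi\}$, the corresponding subset of $\mathcal{C}_V$ is denoted
by $X_V$.
\end{definition}

In an edge regular graph, $\nb_u(\alpha)$ lies inside one vertex class,
determined by $u$ and the colour of $\alpha$. Such a graph is therefore
regular if and only if
\begin{equation}\label{eq:degree}
|\nb_u(\alpha)|\text{ depends only on the colour of $\alpha$, for each }u\in\cE,
\end{equation}
which is the form of the definition in \citet{siemons}.

\subsection{A Common Description}

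Fix $X\in\{B,P,R,\Pi\}$. To every vertex or pair $x$ we attach a \emph{window}
$W(x)\subseteq\Omega$ as follows.
\begin{center}
\begin{tabular}{cll}
\toprule
$X$ & $W(\alpha)$ & $W(\alpha\beta)$\\
\midrule
$B$ & $\{\alpha\}$ & $\{\alpha\beta,\alpha,\beta\}$\\
$P$ & $V\cup\{\alpha\gamma\mid\gamma\neq\alpha\}$ & $\{\alpha\beta\}$\\
$R$ & $V\cup\{\alpha\gamma\mid\gamma\neq\alpha\}$ & $\{\alpha\beta,\alpha,\beta\}$\\
$\Pi$ & $\Omega$ & $\Omega$\\
\bottomrule
\end{tabular}
\end{center}
In all four cases,
\begin{equation}\label{eq:window}
x\in W(x)\qquad\text{and}\qquad W(\sigma x)=\sigma W(x)\quad\text{for all }\sigma\in S(V).
\end{equation}

\begin{definition}
Two vertices or pairs $x,y$ are \emph{alike} in $\cG$ if some
$\sigma\in S(V)$, called a \emph{witness}, satisfies
\[
\sigma x=y\qquad\text{and}\qquad\sigma z\equiv_{\cG}z\quad\text{for all }z\in W(x).
\]
\end{definition}

By the second part of \eqref{eq:window}, witnesses can be inverted and
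composed, so being alike is an equivalence relation. By the first part, it
implies $x\equiv_{\cG}y$.

\begin{lemma}\label{lem:local}
$\cG\in X_V$ if and only if any two members of the same colour class are alike
in $\cG$.
\end{lemma}

\begin{proof}
We read off what each window demands of two equally coloured elements. The
window $\{x\}$ demands nothing, as $S(V)$ is transitive on vertices and on
pairs. The window $\{\alpha\beta,\alpha,\beta\}$ demands that the ends of the
two edges can be matched by colour, which is edge regularity.

For vertices $\alpha,\alpha'$, the window
$V\cup\{\alpha\gamma\mid\gamma\neq\alpha\}$ demands a bijection
$\gamma\mapsto\gamma'$ from $V\setminus\{\alpha\}$ to $V\setminus\{\alpha'\}$
with $\gamma\equiv_{\cG}\gamma'$ and $\alpha\gamma\equiv_{\cG}\alpha'\gamma'$.
One exists exactly when $|\nb_u(\alpha)\cap w|=|\nb_u(\alpha')\cap w|$ for all
$u\in\cE$ and $w\in\cV$; the non-neighbours in $w$ can then be matched too,
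because $|w\setminus\{\alpha\}|=|w\setminus\{\alpha'\}|$. This is vertex
regularity, and the cases $B$, $P$ and $R$ follow.

The window $\Omega$ demands that $\Aut(\cG)$ be transitive on each colour
class. If it is, it generates the colouring. Conversely, a group which
generates the colouring is transitive on each colour class and is contained in
$\Aut(\cG)$.
\end{proof}

\section{Lattice Structure of the Model Classes}

\subsection{Meets and Suprema}

Let $\rho_X(\cG)$ be obtained from $\cG$ by splitting each colour class into
its classes of alike elements. The edge set stays the same. By
Lemma~\ref{lem:local},
\[
\cG\preceq\rho_X(\cG),\qquad\text{with equality if and only if }\cG\in X_V.
\]
Since $\mathcal{C}_V$ is finite, the sequence
$\cG\preceq\rho_X(\cG)\preceq\rho_X^2(\cG)\preceq\cdots$ ends in a member of
$X_V$, which we call $s_X(\cG)$.

\begin{proposition}\label{prop:main}
For every $\cG\in\mathcal{C}_V$, the graph $s_X(\cG)$ is the \emph{supremum} of
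$\cG$ in $X_V$, that is, the least member of $X_V$ above $\cG$. The set $X_V$
is stable under $\wedge$.
\end{proposition}

\begin{proof}
Let $\cG\preceq\cH$. By \eqref{eq:order}, a witness in $\cH$ is a witness in
$\cG$, so elements alike in $\cH$ are alike in $\cG$. Since edges of $\cG$ are
edges of $\cH$, each colour class of $\rho_X(\cG)$ is thus a union of colour
classes of $\rho_X(\cH)$. In other words, $\rho_X(\cG)\preceq\rho_X(\cH)$. If
also $\cH\in X_V$, then $\rho_X$ fixes $\cH$, and iteration gives
$s_X(\cG)\preceq\cH$.

Consequently, for $\cG,\cH\in X_V$, the graph $s_X(\cG\wedge\cH)$ lies below
both $\cG$ and $\cH$. It also lies above $\cG\wedge\cH$, so
$\cG\wedge\cH=s_X(\cG\wedge\cH)\in X_V$.
\end{proof}

\subsection{Explicit Formulae}

The lattice property needs nothing further. We now check that the operations
have the forms given by \citet{gehrmann}. The \emph{factor graph} of $(V,E)$
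is the bipartite graph on $V\cup E$ in which each member of $E$ is adjacent to
its two ends. A partition of its nodes is \emph{equitable} if nodes in the
same cell have equally many neighbours in every cell.

\begin{proposition}\label{prop:formulae}
Let $\cG=(\cV,\cE)\in\mathcal{C}_V$ have edge set $E$.
\begin{enumerate}[(i)]
\item $s_B(\cG)$ has vertex colouring $\cV$, and its edge classes arise by
splitting those of $\cE$ according to the vertex classes which the edges join.
\item $s_\Pi(\cG)$ is the colouring of $(V,E)$ by the orbits of $\Aut(\cG)$.
\item $s_R(\cG)$ is the coarsest refinement of $\cV\cup\cE$ which is equitable
for the factor graph of $(V,E)$.
\item $s_P(\cG)=(\cV_R,\cE)$, where $\cV_R$ is the vertex colouring of
$s_R(\cG)$. Moreover, $s_R(\cG)=s_B(s_P(\cG))$.
\item If $\cG,\cH\in\Pi_V$ are generated by the groups $\Gamma_{\cG}$ and
$\Gamma_{\cH}$, then $\cG\wedge\cH$ is generated by
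$\Gamma=\langle\Gamma_{\cG}\cup\Gamma_{\cH}\rangle$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i), (ii) The graphs described are $\rho_B(\cG)$ and $\rho_\Pi(\cG)$. They are
edge regular and permutation-generated respectively, so the iteration stops
after one step.

(iii) The refinements of $\cV\cup\cE$ are the graphs $\cH\succeq\cG$ with edge
set $E$. Equitability at the nodes in $E$ is edge regularity of $\cH$, and at
the nodes in $V$ it is \eqref{eq:degree}. So the equitable refinements are the
regular ones. The graph $s_R(\cG)$ is among them, and by
Proposition~\ref{prop:main} it is the coarsest.

(iv) As $\rho_P$ splits no edge class, $s_P(\cG)=(\cV',\cE)$ for some $\cV'$.
By (i), $\cH=s_B(s_P(\cG))$ has vertex colouring $\cV'$, and each of its edge
classes consists of the edges of some $u\in\cE$ which join two given classes
$v,w\in\cV'$. The degree of $\alpha$ in this edge class is
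$|\nb_u(\alpha)\cap w|$ for $\alpha\in v$, is $|\nb_u(\alpha)\cap v|$ for
$\alpha\in w$, and is zero otherwise. Since $(\cV',\cE)$ is vertex regular,
$\cH$ satisfies \eqref{eq:degree} and is regular. Any regular graph above
$\cG$ lies above $s_P(\cG)$ and hence above $\cH$. Thus $\cH=s_R(\cG)$ and
$\cV'=\cV_R$.

(v) Each colour class of $\cG\wedge\cH$ is invariant under both groups, hence
under $\Gamma$. Splitting these classes into $\Gamma$-orbits gives a graph
$\cL\succeq\cG\wedge\cH$. Each colour class of $\cL$ is a union of
$\Gamma_{\cG}$-orbits in $V\cup E$, so $\cL\preceq\cG$. Likewise
$\cL\preceq\cH$, and therefore $\cL=\cG\wedge\cH$.
\end{proof}

\begin{example}
Give the path with edges $12,23,34$ one vertex colour and one edge colour.
This colouring is edge regular. The map $s_P$ splits the vertices into
$\{1,4\}$ and $\{2,3\}$, while $s_R$ and $s_\Pi$ also split the edges into
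$\{12,34\}$ and $\{23\}$. On the disjoint union of a triangle and a
four-cycle, again with one colour of each kind, $s_R$ changes nothing, whereas
$s_\Pi$ separates the two components.
\end{example}

\subsection{The Lattices of Models}

We arrive at the result of \citet{gehrmann}.

\begin{theorem}\label{thm:main}
Let $X\in\{B,P,R,\Pi\}$ and $\cM\in\{\Sp,\Rp\}$. Ordered by inclusion, the
models $\cM(\cG)$ with $\cG\in X_V$ form a complete lattice. For
$\cG,\cH\in X_V$, the meet and join of $\cM(\cG)$ and $\cM(\cH)$ are
\[
\cM(\cG)\cap\cM(\cH)=\cM(\cG\wedge\cH)\qquad\text{and}\qquad
\cM\bigl(s_X(\cG\vee\cH)\bigr),
\]
with $s_X$ as in Proposition~\ref{prop:formulae}. The lattice is
non-distributive if and only if $|V|\geq3$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:models} we may work with $X_V$ ordered by $\preceq$.
By Proposition~\ref{prop:main}, $\cG\wedge\cH$ lies in $X_V$, so it is the
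meet there. The common upper bounds of $\cG$ and $\cH$ in $X_V$ are the
members of $X_V$ above $\cG\vee\cH$, and the least of them is
$s_X(\cG\vee\cH)$. So $X_V$ is a finite non-empty lattice, and hence complete.

Every edgeless coloured graph lies in all four classes; for $\Pi$, take the
group of all permutations preserving each vertex class. Suppose that $V$
contains three vertices $1,2,3$. Let $\cG_0$ be the edgeless graph whose
classes are singletons, and for $i=1,2,3$ form $\cG_i$ from it by giving the
two vertices in $\{1,2,3\}\setminus\{i\}$ a common colour. Meets and joins of
edgeless graphs are edgeless, so they are the same in $X_V$ as in
$\mathcal{C}_V$, and
\[
\cG_1\vee(\cG_2\wedge\cG_3)=\cG_1\neq\cG_0=(\cG_1\vee\cG_2)\wedge(\cG_1\vee\cG_3).
\]
For $|V|\leq2$, the set $X_V=\mathcal{C}_V$ is a Boolean lattice with one or
four elements.
\end{proof}

\section{Discussion}

The four model classes are lattices for the same reason: a permutation which
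preserves colours in a window continues to do so when we pass to a submodel.
The only properties of the windows used in Proposition~\ref{prop:main} are
those in \eqref{eq:window}. Any other windows with these properties, for
instance one which shows all triangles through a pair, likewise define a
complete lattice of models whose meet is intersection.

The proof also computes the joins. Every strict step of $\rho_X$ adds a colour
class, so fewer than $|V|+|E|$ such steps occur. For $B$, $P$ and $R$, a step
only compares colours of end vertices or numbers of neighbours. For $\Pi$ one
step suffices, but it requires the orbits of $\Aut(\cG)$, and our argument
does not make these any easier to find.

\end{document}
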